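# Periodic Inventory Audits in the Discounted Flexible Manufacturing Model: Linear Programming or #P-Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eaves and Rothblum solve a discounted manufacturing and operator scheduling model by linear programming, after relaxing the ban on shortages to two audits per period. One audit is undiscounted and the other is discounted at the interest rate. We allow any fixed finite nonempty set of audit rates and obtain a dichotomy.

If the interest rate is an audit rate, their linear program gives the optimal value, and some optimal policy switches at most (number of rates) × (number of goods) times inside each period. Otherwise, computing the value to a tolerance written in binary is #P-hard, and every optimal policy can be forced to use $2^{\Omega(\sqrt k)}$ assignments per period, where $k$ is the number of assignment variables. The hard instances have 0-1 assignments, totally unimodular constraints and two goods. One good suffices when all audit rates are below the interest rate.

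If shortages are banned at all times, it is NP-hard to decide whether a plant that starts empty can make any profit.

## 1. *Introduction*

Eaves and Rothblum [1990] study a plant in which operators are assigned to activities that transform divisible goods, with costs discounted at an interest rate $\rho$. Their basic program, DP, keeps inventories nonnegative at all times, and they leave it unsolved. They solve instead a relaxation, RDP, which checks inventories and discounted inventories at the end of each period. Its value is that of a linear program, and deconvexification over time turns a solution of the linear program into an optimal schedule. The purpose of the present paper is to find out how far their choice of checks can be altered.

**Definition of an Audit:**

An *audit at rate $\sigma$* weights each unit of a good gained or used at time $t$ by $e^{-\sigma t}$. It requires the weighted balance of every good to be nonnegative at the end of every period. Rate $0$ checks the physical stock, a positive rate charges interest in kind, and a negative rate describes a stock that decays. ⊗

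RDP audits at the rates $0$ and $\rho$. The audit at rate $\rho$ has the less direct physical meaning, so it is natural to try to do without it. Eaves and Rothblum do so for one example in their Section 7.

**Buy-Sell Example:**

A trader can buy at price 1 or sell at price 2, at unit speed, but cannot do both at once. Let $\rho=0.2$ and let periods have length 1. With audits at rates $0$ and $\rho$, the optimal cost is $-2.5$. With the audit at rate $0$ alone, the trader sells during the first half of each period and buys during the second, at cost $-2.874\ldots$. ⊗

We show that the simplicity of this schedule is misleading. For a fixed finite nonempty set $\Sigma$ of audit rates there are two possibilities.

- If $\rho\in\Sigma$, the linear program remains exact and a short periodic schedule is optimal (Theorem 4.2).
- If $\rho\notin\Sigma$, computing the value to a tolerance written in binary is #P-hard, even for totally unimodular 0-1 assignment constraints. Moreover, with $O(\ell^2)$ assignment variables, every optimal policy can be forced through $2^\ell$ assignments in each period (Theorem 5.5).

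The second statement is the main result. It holds however short the periods are and however closely the audit rates surround $\rho$. Eaves and Rothblum expected intractability to come from setups or inventory costs, but our instances have neither. Tightening RDP to DP also leads to a hard problem (Theorem 6.1).

The mechanism is as follows. Without an audit at rate $\rho$, the shadow price of a good can be made to drift during the period. We build a plant whose best assignment reads the binary digits of that price and evaluates a Boolean formula on them. As the price drifts, the plant passes through all truth assignments, and its cost counts the satisfying ones.

Several ingredients come from earlier work. Carstensen [1983a] showed that parametric minimum cuts can have exponentially many breakpoints. Goldschlager, Shaw and Staples [1982] and Schäffer and Yannakakis [1991] use geometrically scaled weights to make an optimization problem evaluate a circuit. Friedman [1984] reduces counting to integration. The closest hardness result known to us is that of Disser and Skutella [2018], who prove NP-hardness of the minimum average arrival time of a flow over time, a quantity determined by a parametric flow problem. Our Corollary 3.3 gives #P-hardness for integrating a parametric cut problem. The positive half of the dichotomy rests on Markov's classical moment theorem; see Krein and Nudelman [1977].

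For related constant-rate systems with explicitly listed modes, scheduling under state constraints is polynomial (Alur, Trivedi and Wojtczak [2012]). It becomes NP-hard when switching is charged (Mousa, Schewe and Wojtczak [2017]). Here switching is free, and the assignments are described by inequalities, as Eaves and Rothblum intend.

Section 2 states the programs. Section 3 constructs an auxiliary parametric program. Sections 4 and 5 treat the two sides of the dichotomy, and Section 6 treats DP. Section 7 discusses sharpness and limitations. Facts about exponential sums are collected in Appendix A.

## 2. *Dynamic Programming Formulations*

We fix a rational interest rate $\rho>0$, a period length $\Delta>0$, and a set $\Sigma$ of $h\ge1$ real numbers. Constants, including those in $O(\cdot)$, may depend on $\rho$, $\Delta$ and $\Sigma$, and on nothing else.

**Data**

An instance consists of $a\in R^{1\times k}$, $b\in R^{1\times n}$, $C\in R^{n\times k}$, $D\in R^{m\times n}$, and a finite nonempty set $E\subset R^k$ of *assignments*, with $Cx\ge0$ for $x\in E$. There are $n$ activities and $m$ goods. A pair $(x,y)$ is *admissible* if $x\in E$ and $0\le y\le Cx$. It incurs cost at rate $ax+by$ and produces goods at the net rate $Dy$. ⊗

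**Policy**

A *policy* $\pi=(x(\cdot),y(\cdot))$ maps $R_+$ into the admissible pairs and is continuous on each interval $(t(s),t(s+1)]$, for some sequence $0=t(0)<t(1)<\cdots$ tending to infinity. Its cost is
$$V_\pi=\int_0^\infty e^{-\rho t}[ax(t)+by(t)]\,dt .$$
A *switch* is a discontinuity in the interior of a period $(s\Delta,(s+1)\Delta]$. The step functions constructed below are understood to be left continuous. ⊗

**Definition of DP:**

$V_{DP}$ is the infimum of $V_\pi$ subject to
$$\int_0^tDy(\tau)\,d\tau\ge0\quad\text{for all }t\ge0.\qquad\otimes$$

**Definition of RDP($\Sigma$):**

$V_\Sigma$ is the infimum of $V_\pi$ subject to
$$\int_0^{s\Delta}e^{-\sigma t}Dy(t)\,dt\ge0\quad\text{for all }\sigma\in\Sigma\text{ and }s=1,2,\ldots. \tag{2.1}$$
The program solved by Eaves and Rothblum is RDP($\{0,\rho\}$). ⊗

**Definition of LP:**

$V_{LP}$ is the minimum of $\rho^{-1}(ax+by)$ subject to $x\in\operatorname{conv}(E)$, $0\le y\le Cx$ and $Dy\ge0$. ⊗

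All three programs are feasible, since one may take $y=0$.

**Definition of the Value Problem:**

The input consists of rational $a,b,C,D$, a totally unimodular inequality system with integer right-hand side that defines a polytope with vertex set $E$, and a positive rational tolerance. All numbers are written in binary. The task is to compute $V_\Sigma$ to within the tolerance. ⊗

We call a problem *#P-hard* if an oracle for it allows the satisfying assignments of a formula in conjunctive normal form to be counted in polynomial time; see Valiant [1979].

## 3. *An Auxiliary Parametric Program*

**Definition of PP:**

Let $F\subset\{0,1\}^K$ contain $0$, and let $\alpha$ and $d$ be integer row vectors. PP is the program
$$g(z)=\min_{v\in F}\,(\alpha-zd)v,\qquad z\in R .$$
The function $g$ is concave and piecewise linear.

We call $F$ a *selection set* if its coordinates are $v_1,\ldots,v_r$ and some further variables $v_{ij}$, and its only restrictions are
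$$v_{ij}\le v_i,\qquad v_{ij}\le v_j. \tag{3.1}$$
Thus a joint operation $ij$ can be staffed only if machines $i$ and $j$ are both staffed. ⊗

Each row of (3.1) has one entry $+1$ and one entry $-1$. Hence (3.1), together with $0\le v\le1$, is totally unimodular. Optimization over a selection set is a minimum cut problem (Rhys [1970]).

**Circuit Construction.**

Let $\varphi$ be a formula in conjunctive normal form with $\ell\ge4$ variables and $J\ge0$ clauses. Identify each integer $\nu\in\{0,\ldots,2^\ell-1\}$ with the truth assignment given by its binary digits. Let $N(\varphi)$ be the number of satisfying assignments.

We define a sequence of gates with a real input $\xi$. A gate has value 1 if its form is positive, and value 0 otherwise. The first gates, in order, are $P_{\ell-1},Q_{\ell-1},\ldots,P_0,Q_0$. The others follow in the order of the table.

| Gate | Form |
|---|---|
| $P_i$ | $\xi-2^\ell+2^i+\sum_{j>i}2^jQ_j$ |
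| $Q_i$ | $-\xi+2^i+\sum_{j>i}2^jP_j$ |
| $U_1$ | $\xi$ |
| $U_2$ | $2^\ell-\xi$ |
| $U$ | $2U_1+2U_2-3$ |
| $Z_j$, $1\le j\le J$ | $2(\text{sum of the literals of clause }j)-1$ |
| $Z$ | $2(U+Z_1+\cdots+Z_J)-2J-1$ |

In a clause, variable $i$ is represented by $P_i$ and its negation by $Q_i$. Number the gates $1,\ldots,r$ in order. Their forms can then be written
$$L_i(\xi,v)=\beta_i+\gamma_i\xi+\sum_{j<i}\delta_{ij}v_j ,$$
with integer coefficients, $|\gamma_i|\le1$ and $\delta_{ij}\ge0$. Let $v^*(\xi)$ be the vector of gate values.

Put $\eta=4^{-\ell}$. Call $\xi$ *regular* if its distance from each of $0,1,\ldots,2^\ell$ is at least $\eta$. ⊗

**Lemma 3.1.**

Let $\xi$ be regular. Then $|L_i(\xi,v^*(\xi))|\ge\eta$ for all $i$. If $\xi\notin(0,2^\ell)$, then $U=Z=0$. If $\nu<\xi<\nu+1$ with $0\le\nu<2^\ell$, then the $P_i$ are the digits of $\nu$, $U=1$, and $Z=1$ exactly when $\nu$ satisfies $\varphi$.

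**Proof.**

Suppose that $Q_j=1-P_j$ for all $j>i$. Since $\sum_{j>i}2^j=2^\ell-2^{i+1}$, the forms of $P_i$ and $Q_i$ are, respectively,
$$\pm\Big(\xi-2^i-\sum_{j>i}2^jP_j\Big).$$
Both have absolute value at least $\eta$, and so $Q_i=1-P_i$. By downward induction this holds for all $i$. The displayed comparisons are the usual ones for extracting binary digits.

The forms of $U_1$ and $U_2$ have absolute value at least $\eta$ by regularity. The remaining forms are odd integers, and they express the required conjunctions and disjunctions. ⊗

**Definition of PP$_0$, PP$_U$ and PP$_Z$:**

Let $\Theta$ be a positive integer, and substitute $\xi=8^\ell z$. Put
$$B=\max_i\Big(|\beta_i|+8^\ell\Theta+\sum_j\delta_{ij}\Big),\qquad T=4^{\ell+1}B+1 .$$
Let $F$ be the selection set with a coordinate $v_i$ for each gate and a coordinate $v_{ij}$ whenever $\delta_{ij}>0$. The objective of PP$_0$ is
$$-\sum_{i=1}^rT^{\,r+1-i}\Big[(\beta_i+\gamma_i\xi)v_i+\sum_{j}\delta_{ij}v_{ij}\Big]. \tag{3.2}$$
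For $X\in\{U,Z\}$, the objective of PP$_X$ is (3.2) minus the coordinate of gate $X$. Denote the three value functions by $g_0,g_U,g_Z$. For fixed $\Theta$, these programs can be written down in time polynomial in the size of $\varphi$. ⊗

**Lemma 3.2.**

For $X\in\{U,Z\}$ and all $z$, we have $0\le g_0(z)-g_X(z)\le1$. If $|z|\le\Theta$ and $\xi=8^\ell z$ is regular, then:

a) in each of the three programs, any $v\in F$ whose gate coordinates differ from $v^*(\xi)$ exceeds the minimum by at least 1, and

b) $g_0(z)-g_X(z)$ is the value of gate $X$ at $\xi$.

**Proof.**

The first assertion holds because the two objectives differ by 0 or 1 at every point of $F$.

As $\delta_{ij}\ge0$, the $i$-th bracket of (3.2) is at most $v_iL_i(\xi,v)$. Equality holds when $v_{ij}=v_iv_j$ for all $j$. Extend $v^*=v^*(\xi)$ to a point of $F$ by these products. This extension is best among points with the same gate coordinates.

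Suppose that $v$ first differs from $v^*$ at gate $i$. We compare the numbers $v_jL_j(\xi,v)$ and $v_j^*L_j(\xi,v^*)$.

- For $j<i$ they are equal.
- For $j=i$ the first is smaller by at least $\eta$, by Lemma 3.1.
- For $j>i$ the first is at most $B$ and the second is nonnegative.

Hence (3.2) is larger at $v$ than at $v^*$ by at least
$$T^{\,r+1-i}\Big(\eta-\frac B{T-1}\Big)\ge\frac{3T\eta}4\ge3 .$$
Subtracting one coordinate reduces this gap by at most 1. This proves (a), and shows that $v^*$ solves all three programs. Part (b) follows. ⊗

**Corollary 3.3.**

For PP over a selection set, computing $\int_{-1}^1g(z)\,dz$ to a tolerance written in binary is #P-hard.

**Proof.**

Take $\Theta=1$. By Lemmas 3.1 and 3.2, $8^\ell\int_{-1}^1(g_0-g_Z)\,dz$ differs from $N(\varphi)$ by at most $2\eta(2^\ell+1)<1/4$. It therefore suffices to compute two integrals to within $8^{-\ell}/10$. ⊗

## 4. *Audits that Include the Interest Rate*

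**Lemma 4.1.**

LP has an optimal solution $(\bar x,\bar y)=\sum_{i=1}^q\lambda_i(x^i,y^i)$, where the pairs $(x^i,y^i)$ are admissible, the $\lambda_i$ are positive with sum 1, and $q\le\operatorname{rank}(D)+1$.

**Proof.**

Let $\mathcal P$ be the polytope defined by $x\in\operatorname{conv}(E)$ and $0\le y\le Cx$. It is the convex hull of the admissible pairs. Indeed, if $x=\sum\lambda_ix^i$ with $x^i\in E$, take $y^i_j=y_j(Cx^i)_j/(Cx)_j$, reading $0/0$ as 0. Thus the vertices of $\mathcal P$ are admissible.

Fix $Dy$ at the value it has in some optimal solution, and choose a cheapest vertex of the resulting section of $\mathcal P$. This point is optimal for LP and lies in a face of $\mathcal P$ of dimension at most $\operatorname{rank}(D)$. Apply Carathéodory's theorem in that face. ⊗

**Policy Construction.**

Start with $S_1=(0,\Delta]$. For $i=1,\ldots,q-1$, apply Lemma A.2 to $S_i$ with $\Lambda=\lambda_i/(\lambda_i+\cdots+\lambda_q)$ and any $\sigma_0\notin\Sigma$. This gives a function $\psi_i$ with at most $h$ zeros. Put
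$$A_i=S_i\cap\{\psi_i>0\},\qquad S_{i+1}=S_i\setminus A_i ,$$
and finally $A_q=S_q$. By induction,
$$\int_{A_i}e^{-\sigma t}dt=\lambda_i\int_0^\Delta e^{-\sigma t}dt\quad\text{for all }i\text{ and all }\sigma\in\Sigma. \tag{4.1}$$
Use $(x^i,y^i)$ on $A_i$, and repeat with period $\Delta$. ⊗

**Theorem 4.2.**

If $\rho\in\Sigma$, then $V_\Sigma=V_{LP}$, and the value problem is solvable in polynomial time. Some optimal policy is periodic and has at most $h\cdot\operatorname{rank}(D)$ switches in each period.

**Proof.**

For the lower bound we use the averaging argument of Eaves and Rothblum [1990, Lemma 3.4]. Average a feasible policy with the probability density $\rho e^{-\rho t}$. The resulting pair lies in $\mathcal P$, and its LP objective is $V_\pi$. It satisfies $Dy\ge0$, by letting $s\to\infty$ in (2.1) with $\sigma=\rho$. Hence $V_\Sigma\ge V_{LP}$.

By (4.1), each period of the constructed policy adds a positive multiple of $D\bar y\ge0$ to each audited balance. The policy is therefore feasible. Equation (4.1) with $\sigma=\rho$ shows that its cost is $V_{LP}$. Its switches lie among the at most $h(q-1)$ zeros of $\psi_1,\ldots,\psi_{q-1}$. ⊗

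## 5. *Audits that Omit the Interest Rate*

Throughout this section $\rho\notin\Sigma$. Integrals in $t$ without limits are over $(0,\Delta]$.

**Definition of the Price Function:**

For $p\in R^\Sigma$ let
$$\theta_p(t)=\sum_{\sigma\in\Sigma}p_\sigma e^{(\rho-\sigma)t}-1 .$$
The quantity $1+\theta_p(t)$ will serve as a shadow price. If $p\ne0$, Lemma A.1 shows that $\theta_p$ takes each value only finitely often. This is where $\rho\notin\Sigma$ matters.

Apply Lemma A.2 with $S=(0,\Delta]$, $\Lambda=1/2$ and $\sigma_0=\rho$. It gives $p^*$ such that $\theta\equiv\theta_{p^*}$ satisfies
$$\int e^{-\sigma t}\operatorname{sgn}\theta(t)\,dt=0\quad\text{for all }\sigma\in\Sigma. \tag{5.1}$$
By Lemmas A.1 and A.3, $\theta$ has exactly $h$ zeros $t_1<\cdots<t_h$. They are simple and lie in $(0,\Delta)$.

Fix a positive integer $\Theta\ge\max_{[0,\Delta]}|\theta|$. For a Borel set $I$, let $\mu(I)$ be the integral of $e^{-\rho t}$ over $\{t\in(0,\Delta]:\theta(t)\in I\}$. ⊗

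**Buy-Sell Example without a Margin:**

For $\Sigma=\{0\}$ we have $\theta(t)=e^{\rho(t-\Delta/2)}-1$. A trader who buys and sells at the same price 1 can sell while $\theta<0$ and buy while $\theta>0$. He passes every audit and earns interest on the proceeds, although $V_{LP}=0$. By (5.1), the same rule works for every $\Sigma$ that omits $\rho$. ⊗

We now attach a small factory to this trader. The trader will nearly determine the shadow price, and the factory will respond to it.

**Plant Construction.**

Take a program PP, an integer $M\ge\max\{1,\|\alpha\|_1+\|d\|_1\}$, and a rational $\epsilon>0$.

The assignments are $x=(v,x_+,x_-)$, where $v\in F$, $x_\pm\in\{0,1\}$ and $x_++x_-\le1$. The activity levels are $y=(w,y_+,y_-)$, and $C$ is the identity. Write $u=y_+-y_-$. Define the flow and the cost rate by
$$f=u+\epsilon\,dw,\qquad c=f+\epsilon\Big[\alpha v+\Theta M\sum_i(v_i-w_i)\Big],$$
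where the sum runs over all coordinates of $v$. The second formula specifies $a$ and $b$.

There are two goods, with $Dy=(f,-f)^T$. They may be thought of as full and empty containers. If $F$ is a selection set, the assignment constraints are totally unimodular. ⊗

Call a schedule on $(0,\Delta]$ *balanced* if $\int e^{-\sigma t}f\,dt=0$ for all $\sigma\in\Sigma$. For the plant, (2.1) says precisely that each period, translated to $(0,\Delta]$, is balanced. Let $W$ be the infimum of $\int e^{-\rho t}c\,dt$ over balanced schedules. Then
$$V_\Sigma=W/(1-e^{-\rho\Delta}), \tag{5.2}$$
and a feasible policy is optimal exactly when each of its periods attains $W$.

Let $H(z)$ be the minimum of $c-(1+z)f$ over admissible pairs. The minimum is attained at one of finitely many 0-1 pairs, so $H$ is concave and piecewise linear. We have
$$c-(1+z)f=-zu+\epsilon(\alpha-zd)v+\epsilon\sum_i(\Theta M+zd_i)(v_i-w_i). \tag{5.3}$$
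Taking $v=w=0$ gives $H(z)\le-|z|$ for all $z$. For $|z|\le\Theta$ the last sum is nonnegative, and so $H(z)=-|z|+\epsilon g(z)$.

Put $\Psi(p)=\int e^{-\rho t}H(\theta_p(t))\,dt$. For every balanced schedule and every $p$,
$$\int e^{-\rho t}c\,dt=\int e^{-\rho t}[c-(1+\theta_p)f]\,dt\ge\Psi(p). \tag{5.4}$$

**Lemma 5.1.**

There is a constant $\Gamma$ such that, whenever $\epsilon M\le1/\Gamma$,
$$0\le W+\int e^{-\rho t}|\theta|\,dt-\epsilon\int_R g\,d\mu\le\Gamma\epsilon^2M^2. \tag{5.5}$$
Under the same condition, every balanced schedule that attains $W$ satisfies
$$\int e^{-\rho t}\big[(\alpha-\theta(t)d)v(t)-g(\theta(t))\big]dt\le\Gamma\epsilon M^2. \tag{5.6}$$

**Proof.**

The middle expression of (5.5) is $W-\Psi(p^*)$. By (5.3) and (5.4), the cost of a balanced schedule exceeds $\Psi(p^*)$ by
$$\int e^{-\rho t}\Big\{(|\theta|-\theta u)+\epsilon\big[(\alpha-\theta d)v-g(\theta)\big]+\epsilon\sum_i(\Theta M+\theta d_i)(v_i-w_i)\Big\}dt. \tag{5.7}$$
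All three terms are nonnegative. Both assertions therefore follow once we find a balanced schedule for which (5.7) is $O(\epsilon^2M^2)$.

Choose one minimizer for each linear piece of $g$, and let $v(t)=w(t)$ be the minimizer at $z=\theta(t)$. This is a step function, and it makes the last two terms of (5.7) vanish. The factory contributes $O(\epsilon M)$ to each of the $h$ balances.

For $\tau=(\tau_1,\ldots,\tau_h)$ near $(t_1,\ldots,t_h)$, let $u_\tau$ be the $\pm1$ function that starts with the sign of $\theta(0)$ and changes sign at the $\tau_j$. By (5.1), the smooth map
$$\tau\mapsto\Big(\int e^{-\sigma t}u_\tau(t)\,dt\Big)_{\sigma\in\Sigma}$$
vanishes at $(t_1,\ldots,t_h)$. Up to the signs of its columns, its Jacobian there is $(2e^{-\sigma t_j})$, which is nonsingular by Lemma A.1.

The map depends only on $\rho,\Delta,\Sigma$. So, when $\epsilon M$ is below a constant, the inverse function theorem gives a $\tau$ that cancels the factory's contributions and satisfies $|\tau_j-t_j|=O(\epsilon M)$.

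Let the trader use $u_\tau$. The first term of (5.7) is then nonzero only between $t_j$ and $\tau_j$, for $j=1,\ldots,h$. These intervals have length $O(\epsilon M)$, and $|\theta|=O(\epsilon M)$ on them because $\theta(t_j)=0$. ⊗

**Lemma 5.2.**

The constant $\Gamma$ can be enlarged so that, whenever $\epsilon M\le1/\Gamma$, the function $\Psi$ has a maximizer $\hat p\neq0$ and some balanced schedule attains $W=\Psi(\hat p)$. In particular, the plant has an optimal policy. If $h=1$, then $\hat p>0$.

**Proof.**

The function $\Psi$ is continuous, and
$$\Psi(p)\le-\int e^{-\rho t}|\theta_p|\,dt. \tag{5.8}$$
The right side tends to $-\infty$ as $\|p\|\to\infty$, so a maximizer $\hat p$ exists.

By (5.1), and because $\theta$ takes both signs,
$$\int e^{-\rho t}|\theta|\,dt=-\int e^{-\rho t}\operatorname{sgn}\theta\,dt<\int e^{-\rho t}dt .$$
Also $|g(z)|\le\Theta M$ for $|z|\le\Theta$. Hence $\Psi(p^*)>-\int e^{-\rho t}dt$ when $\epsilon M$ is below a constant. Now (5.8) excludes $\hat p=0$. For $h=1$ it also excludes $\hat p<0$, since then $\theta_{\hat p}<-1$.

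Choose one admissible pair for each linear piece of $H$, and at time $t$ use the pair for $z=\theta_{\hat p}(t)$. As $\hat p\ne0$, this is a step function, and $H'(\theta_{\hat p}(t))=-f(t)$ at all but finitely many $t$. Since $H$ is Lipschitz, dominated convergence gives
$$0=\frac{\partial\Psi}{\partial p_\sigma}(\hat p)=-\int e^{-\sigma t}f\,dt .$$
The schedule is thus balanced, and it gives equality in (5.4) at $\hat p$. ⊗

The next lemma removes the second good when all audit rates lie below $\rho$.

**Lemma 5.3.**

Suppose that $\sigma\equiv\max\Sigma<\rho$. Build the plant for the audit set $\{\sigma\}$, with $\epsilon M\le1/\Gamma$, and delete its second good. Then RDP($\Sigma$) for this one-good plant has the same value as RDP($\{\sigma\}$) for the two-good plant. The former program has an optimal policy, and each of its optimal policies is optimal for the latter.

**Proof.**

Let $W$, $\Psi$ and $\hat p>0$ refer to the audit set $\{\sigma\}$. The function $\theta_{\hat p}$ is increasing and $H$ is concave, so the flow $f$ of the schedule in Lemma 5.2 is nondecreasing. Being balanced, it is nonpositive before some time $t_0$ and nonnegative afterwards. For $\sigma'\le\sigma$,
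$$\int e^{-\sigma't}f\,dt=\int\big(e^{(\sigma-\sigma')t}-e^{(\sigma-\sigma')t_0}\big)e^{-\sigma t}f\,dt\ge0 .$$
Its periodic repetition is therefore feasible for the one-good program, at cost $W/(1-e^{-\rho\Delta})$.

Conversely, let $\pi$ be feasible for the one-good program. Put $Y_s=\int_0^{s\Delta}e^{-\sigma t}f\,dt\ge0$ and $\chi=e^{-(\rho-\sigma)\Delta}<1$. Integrate the inequality $c\ge H(z)+(1+z)f$ with $z=\theta_{\hat p}(t-s\Delta)$. This gives
$$\int_{s\Delta}^{(s+1)\Delta}e^{-\rho t}c\,dt\ge e^{-\rho s\Delta}W+\hat p\,\chi^s(Y_{s+1}-Y_s).$$
Sum by parts, discard the nonnegative boundary term, and pass to the limit:
$$V_\pi\ge\frac W{1-e^{-\rho\Delta}}+\hat p(1-\chi)\sum_{s\ge1}\chi^{s-1}Y_s .$$
The two values are therefore equal. An optimal $\pi$ has $Y_s=0$ for all $s$, so it is feasible, and hence optimal, for the two-good program. ⊗

It remains to measure the discounted time that the price spends at each truth assignment. Use the programs of Section 3 with the present $\Theta$. For $0\le\nu<2^\ell$, let
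$$I_\nu=[\,8^{-\ell}(\nu+\eta),\ 8^{-\ell}(\nu+1-\eta)\,].$$

**Lemma 5.4.**

There is a constant $\kappa>0$ such that, for all sufficiently large $\ell$,
$$\mu(I_\nu)=8^{-\ell}\big(\kappa+O(4^{-\ell})\big), \tag{5.9}$$
$$\int_R(g_0-g_Z)\,d\mu=8^{-\ell}\big(\kappa N(\varphi)+O(2^{-\ell})\big), \tag{5.10}$$
$$\int_R(g_0-g_U)\,d\mu=8^{-\ell}\big(\kappa\,2^\ell+O(2^{-\ell})\big). \tag{5.11}$$

**Proof.**

The zeros of $\theta$ are simple and interior. For $z$ near 0, the equation $\theta(t)=z$ therefore has exactly $h$ solutions $t_j(z)$ in $[0,\Delta]$, each smooth in $z$. Thus $\mu$ has, near 0, the smooth density
$$\sum_je^{-\rho t_j(z)}\big/|\theta'(t_j(z))| .$$
Let $\kappa$ be its value at 0. For $|z|\le2\cdot4^{-\ell}$ the density is $\kappa+O(4^{-\ell})$, which gives (5.9).

The points $z$ for which $8^\ell z$ is not regular lie in the same range. They form a set of length $2\eta(2^\ell+1)8^{-\ell}$. By Lemma 3.2, they contribute $8^{-\ell}O(2^{-\ell})$ to each integral.

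At the other points of $[-\Theta,\Theta]$, Lemmas 3.1 and 3.2 apply. There $g_0-g_U$ is the indicator of the union of all the $I_\nu$, and $g_0-g_Z$ is the indicator of the union of those for which $\nu$ satisfies $\varphi$. Summing (5.9) over at most $2^\ell$ intervals proves (5.10) and (5.11). ⊗

We can now prove the main result.

**Theorem 5.5.**

Suppose that $\rho\notin\Sigma$. Then:

a) The value problem for RDP($\Sigma$) is #P-hard.

b) For every sufficiently large $\ell$ there is an instance with $k=O(\ell^2)$, of encoding length polynomial in $\ell$, that has an optimal policy. Every optimal policy for it uses at least $2^\ell$ different assignments in every period.

Both statements hold with $E\subset\{0,1\}^k$ given by a totally unimodular system, $C$ the identity, and $m=2$. If $\max\Sigma<\rho$, both hold with $m=1$.

**Proof.**

(a) Formulas with a bounded number of variables can be handled by enumeration, so assume that $\ell$ is large. Build the three plants for PP$_0$, PP$_U$ and PP$_Z$. Use the least $M$ that serves for all three, and put
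$$\epsilon=16^{-\ell}M^{-2}.$$
This takes polynomial time, and $\epsilon M\le1/\Gamma$.

Ask the oracle for the three values with tolerance $\epsilon16^{-\ell}$, and call the answers $V_0,V_U,V_Z$. Since $\epsilon^2M^2=\epsilon16^{-\ell}$, equations (5.2), (5.5), (5.10) and (5.11) give
$$(1-e^{-\rho\Delta})(V_0-V_Z)=\epsilon8^{-\ell}\big(\kappa N(\varphi)+O(2^{-\ell})\big),$$
$$(1-e^{-\rho\Delta})(V_0-V_U)=\epsilon8^{-\ell}\big(\kappa\,2^\ell+O(2^{-\ell})\big).$$
As $N(\varphi)\le2^\ell$, it follows that
$$2^\ell\,\frac{V_0-V_Z}{V_0-V_U}=N(\varphi)+O(2^{-\ell}).$$
Rounding recovers $N(\varphi)$. The reduction uses only rational arithmetic and never has to compute $\theta$ or $\kappa$.

(b) Take the formula with no clauses, and the plant for PP$_0$ with $\epsilon$ as above. It has $O(\ell)$ gates, so $k=O(\ell^2)$. By Lemma 5.2 it has an optimal policy.

Suppose that, in some period of an optimal policy, the coordinates $P_{\ell-1},\ldots,P_0$ never show the digits of some $\nu$. By Lemma 3.2(a), the bracket in (5.6) is at least 1 whenever $\theta(t)\in I_\nu$. Hence $\mu(I_\nu)\le\Gamma16^{-\ell}$, which contradicts (5.9) for large $\ell$. So all $2^\ell$ digit patterns occur in every period.

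If $\max\Sigma<\rho$, apply these arguments to the audit set $\{\max\Sigma\}$ and use Lemma 5.3. ⊗

**Corollary 5.6.**

Unless every function in #P is computable in polynomial time, the value problem for RDP($\Sigma$) is polynomial if and only if $\rho\in\Sigma$. In particular, deleting the discounted inventory constraints from RDP makes its value problem #P-hard, even with a single good. ⊗

The plants above use the constraints (3.1). Ordinary operator-to-station constraints also force long schedules.

**Corollary 5.7.**

Suppose that $\rho\notin\Sigma$. For all large $N$ there is a two-good instance with $N$ operators in which the only assignment constraints are that each operator attends at most one eligible station and each station holds at most one operator. It has an optimal policy, and every optimal policy uses $N^{\Omega(\log N)}$ assignments in every period.

**Proof.**

We use the following theorem of Carstensen [1983b]; see also Mulmuley and Shah [2001]. There are acyclic digraphs on $N$ vertices, with arc lengths that are rational affine functions of $z$, whose shortest source-sink distance has $N^{\Omega(\log N)}$ linear pieces.

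Take an operator for each vertex other than the sink, and a station for each vertex other than the source. Allow operator $i$ at station $j$ if $ij$ is an arc, at a cost equal to its length, or if $i=j$, at cost 0. Since the digraph is acyclic, a perfect matching consists of a source-sink path and pairs $ii$.

Change the parameter affinely so that all breakpoints lie in the interior of the range of $\theta$ on $(0,\Delta]$. Let $F$ be the set of all matchings. Subtract a large constant from every cost, so that the minimizers are perfect for $|z|\le\Theta$, and clear denominators. Now apply the plant construction, with the trader as the $N$-th operator.

Inside each of the linear pieces inherited from the path problem, choose a compact interval of positive $\mu$-measure. A matching whose cost function is not that piece exceeds $g$ by a positive amount throughout the interval. For small enough $\epsilon$, inequality (5.6) therefore forces a matching for each piece to be used in every period. Lemma 5.2 supplies an optimal policy. ⊗

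## 6. *Inventory Constraints at All Times*

Eaves and Rothblum [1990, Section 7] suggest approaching DP in two steps. One first replaces $E$ by its convex hull, and then restores discreteness at a small loss without creating shortages. The following theorem shows that the second step can be impossible, and that it is hard to recognize when it is possible.

**Theorem 6.1.**

There is a class of instances for which LP and the convexified DP both have value $-1/\rho$, the value $V_{DP}$ is either $-1/\rho$ or $0$, and deciding which is NP-hard. In these instances each operator chooses independently among at most two activities.

**Proof.**

Take a formula with $\ell$ variables and three distinct literals in each clause. There is one good for each clause, and one further good called the catalyst.

Each variable has an operator, who can run the activity of at most one of its two literals. The activity of a literal uses one unit of catalyst and makes one unit of the good of each clause containing that literal. A last operator runs the main activity. It uses one unit of each clause good, returns $\ell$ units of catalyst and earns 1. There are no other costs, and $C$ is the identity.

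No program here has value below $-1/\rho$. Running every literal activity at rate $1/2$ and the main activity at rate 1 gives $Dy\ge0$. So LP and the convexified DP attain this bound. If the formula is satisfiable, DP also attains it, by running the true literals and the main activity at rate 1 forever.

Suppose that the formula is unsatisfiable, and take a feasible policy for DP. Since $E$ is finite, $x$ is constant on each interval $(t(s),t(s+1)]$. Assume that all inventories vanish at $t(s)$, as they do for $s=0$.

The staffed literals miss some clause. The good of that clause is not produced during the interval, so the main activity has rate zero almost everywhere in it. No catalyst is then produced, so the literal activities also have rate zero almost everywhere. All inventories therefore vanish at $t(s+1)$. By induction nothing is ever earned, and $V_{DP}=0$. ⊗

## 7. *Remarks and Extensions*

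The bound on switches in Theorem 4.2 is within a factor 2 of the best possible. To see this, let $E$ be the set of unit vectors of $R^q$ with $q\ge2$, let $C$ be the identity, and let the cost rate be $-\sum_jy_j$. Put $(Dy)_i=y_i-q^{-1}\sum_jy_j$. Then $D$ has rank $q-1$. Its rows sum to zero, so all audits hold with equality.

If $\rho\in\Sigma$, an optimal policy has $y=x$ almost everywhere. By Lemma A.3, each function $x_i-1/q$ changes sign at least $h$ times inside every period. A switch changes at most two coordinates of $x$, so there are at least $hq/2$ switches per period.

The plants of Theorem 5.5 use numbers with polynomially many bits, and the tolerance is exponentially small. The theorem rules out short exactly optimal schedules, and it makes computation in time polynomial in the number of requested digits #P-hard. It does not assert that coarse approximation is hard.

Two questions remain open. For ordinary operator-to-station constraints, Corollary 5.7 bounds the length of optimal schedules from below, but we have not proved that the value is hard to compute. We also do not know whether one good suffices in Theorem 5.5 when some audit rate exceeds $\rho$.

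## Appendix A

This appendix records three classical facts, with their short proofs. Lemma A.2 is a case of Markov's moment theorem. The minimization used to prove it is the standard link with best $L_1$ approximation; see Krein and Nudelman [1977] and Hobby and Rice [1965].

**Lemma A.1.**

A nontrivial linear combination of $j$ exponentials with distinct real rates has at most $j-1$ real zeros, counted with multiplicity. Consequently, the matrix $(e^{-\sigma t_i})$, with $\sigma\in\Sigma$ and distinct $t_1,\ldots,t_h$, is nonsingular.

**Proof.**

Divide by one exponential, differentiate, and use Rolle's theorem and induction on $j$. A linear dependence among the rows of the matrix would give a combination of $h$ exponentials with $h$ zeros. ⊗

**Lemma A.2.**

Let $S\subset(0,\Delta]$ be a finite union of intervals with positive total length. Let $0<\Lambda<1$ and $\sigma_0\notin\Sigma$. There is $p\in R^\Sigma$ such that the function
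$$\psi(t)=e^{-\sigma_0t}-\sum_{\sigma\in\Sigma}p_\sigma e^{-\sigma t},$$
which has at most $h$ zeros, satisfies
$$\int_{S\cap\{\psi>0\}}e^{-\sigma t}dt=\Lambda\int_Se^{-\sigma t}dt\quad\text{for all }\sigma\in\Sigma .$$

**Proof.**

Consider
$$\Phi(p)=\int_S\big[(1-\Lambda)\max(\psi,0)+\Lambda\max(-\psi,0)\big]dt .$$
The exponentials are linearly independent on $S$. Hence $\Phi(p)\to\infty$ as $\|p\|\to\infty$, and $\Phi$ has a minimizer. By Lemma A.1, $\psi$ always has at most $h$ zeros, so we may differentiate under the integral sign:
$$\frac{\partial\Phi}{\partial p_\sigma}=\Lambda\int_Se^{-\sigma t}dt-\int_{S\cap\{\psi>0\}}e^{-\sigma t}dt .$$
These derivatives vanish at the minimizer. ⊗

**Lemma A.3.**

Let $f$ be a step function on $(0,\Delta]$ that is nonzero except at finitely many points. If $\int_0^\Delta e^{-\sigma t}f(t)\,dt=0$ for all $\sigma\in\Sigma$, then $f$ changes sign at least $h$ times in $(0,\Delta)$.

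**Proof.**

Suppose that $f$ changes sign at exactly $j<h$ points. Choose a nontrivial combination of $j+1$ of the functions $e^{-\sigma t}$ that vanishes at these points. By Lemma A.1 these are its only zeros, and they are simple. Its product with $f$ therefore has one strict sign almost everywhere, and cannot have integral zero. ⊗

## References

Alur, R., A. Trivedi and D. Wojtczak [2012], "Optimal scheduling for constant-rate multi-mode systems," *Proceedings of Hybrid Systems: Computation and Control*, ACM.

Carstensen, P.J. [1983a], "Complexity of some parametric integer and network programming problems," *Mathematical Programming*, Vol. 26, pp. 64-75.

Carstensen, P.J. [1983b], "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. thesis, University of Michigan.

Disser, Y. and M. Skutella [2018], "The simplex algorithm is NP-mighty," *ACM Transactions on Algorithms*, Vol. 15, Article 5.

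Eaves, B.C. and U.G. Rothblum [1990], "A discounted-cost continuous-time flexible manufacturing and operator scheduling model solved by deconvexification over time," Technical Report SOL 90-15, Department of Operations Research, Stanford University.

Friedman, H. [1984], "The computational complexity of maximization and integration," *Advances in Mathematics*, Vol. 53, pp. 80-98.

Goldschlager, L.M., R.A. Shaw and J. Staples [1982], "The maximum flow problem is log space complete for P," *Theoretical Computer Science*, Vol. 21, pp. 105-111.

Hobby, C.R. and J.R. Rice [1965], "A moment problem in $L_1$ approximation," *Proceedings of the American Mathematical Society*, Vol. 16, pp. 665-670.

Krein, M.G. and A.A. Nudelman [1977], *The Markov Moment Problem and Extremal Problems*, American Mathematical Society.

Mousa, M.A.A., S. Schewe and D. Wojtczak [2017], "Optimal control for multi-mode systems with discrete costs," arXiv:1706.09886.

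Mulmuley, K. and P. Shah [2001], "A lower bound for the shortest path problem," *Journal of Computer and System Sciences*, Vol. 63, pp. 253-267.

Rhys, J.M.W. [1970], "A selection problem of shared fixed costs and network flows," *Management Science*, Vol. 17, pp. 200-207.

Schäffer, A.A. and M. Yannakakis [1991], "Simple local search problems that are hard to solve," *SIAM Journal on Computing*, Vol. 20, pp. 56-87.

Valiant, L.G. [1979], "The complexity of enumeration and reliability problems," *SIAM Journal on Computing*, Vol. 8, pp. 410-421.
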